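\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbe}{\mathbf{e}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\smax}{s_\mathrm{max}}
\newcommand{\dmax}{d_\mathrm{max}}
\newcommand{\tmax}{\theta_\mathrm{max}}
\newcommand{\Gs}{G_\sigma}
\newcommand{\Gb}{\overline{G}_\sigma}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Large deviations of the largest eigenvalue of Gaussian generalized
sample covariance matrices, from a single matrix entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Maillard's formula for the large deviations of the largest
eigenvalue of $\bZ^\dagger\Gamma\bZ/m$. Here $\bZ$ is a real or complex standard Gaussian
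matrix of proportional dimensions $m\times n$, and $\Gamma$ is a bounded real diagonal
matrix, not necessarily positive, with a limiting spectrum and no outlier to its right.
We compute in two ways the probability that one diagonal entry is large, each time with the
same elementary estimate on sums of squared Gaussians. The argument needs no spherical
integral, no tilted matrix ensemble and no approximating model, and it treats both sides of
the phase transition of the rate function at once.
\end{abstract}

\maketitle

In principal components analysis, a large eigenvalue of the sample covariance matrix is read
as a signal. To trust this reading, one must know how often noise alone produces such an
eigenvalue. For uncorrelated Gaussian data the joint law of the eigenvalues is explicit, and
a Coulomb gas computation gives the answer \cite{MV}.

Maillard \cite{Maillard} found the answer for correlated data, and more generally for
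weights of either sign. He adapted the method of Guionnet and Husson \cite{GH}, in which the
law of the matrix is tilted by a spherical integral. This tilt only reaches deviations below
a threshold $x_c$, so he introduced a second, possibly complex-valued, tilt to go further.
Husson and McKenna \cite{HM} then established the formula rigorously, and theirs is the
simplest complete proof we know of. They first treat the models with $x_c=\infty$, using the
asymptotics of spherical integrals \cite{GM}, and then reach the other models by
approximation.

This letter gives a shorter proof, in a single stage. The main change is to replace the
spherical integral by the fraction of the sphere on which the quadratic form of the matrix
exceeds a given level.

We begin with the model. Let $\bZ$ be an $m\times n$ matrix of independent standard Gaussian
entries, real ($\beta=1$) or complex ($\beta=2$), with $\bbE|Z_{\mu i}|^2=1$ and rows
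$\bz_\mu^\dagger$. Given $\Gamma=\mathrm{Diag}(d_1,\dots,d_m)$, set
\begin{equation*}
 H_n\equiv\frac1m\bZ^\dagger\Gamma\bZ=\frac1m\sum_{\mu=1}^m d_\mu\bz_\mu\bz_\mu^\dagger .
\end{equation*}
We assume throughout that, as $n\to\infty$:
\begin{itemize}
\item[(H)] $m/n\to\alpha\in(0,\infty)$; the $d_\mu$ are real, deterministic and uniformly
bounded; their empirical law converges weakly to $\rho$; and $\max_\mu d_\mu$ converges to
the right edge $\dmax$ of the support of $\rho$.
\end{itemize}
Let $\tmax=\alpha/\dmax$ if $\dmax>0$, and $\tmax=\infty$ otherwise. For $0<\theta<\tmax$,
define
\begin{equation*}
 K(\theta)\equiv\frac1\theta+R(\theta),\qquad
 R(\theta)\equiv\int\frac{t\,\rho(\dd t)}{1-\theta t/\alpha}.
\end{equation*}
The function $R$ is nondecreasing, and so is
\begin{equation*}
 \theta^2K'(\theta)=-1+\frac1\alpha\int\frac{t^2\,\rho(\dd t)}{(1/\theta-t/\alpha)^2},
\end{equation*}
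strictly unless $\rho=\delta_0$. Hence $K'<0$ on an interval $(0,\theta_c)$, and $K'>0$ on
the possibly empty interval $(\theta_c,\tmax)$.

By the Marchenko-Pastur theorem \cite{MP,SB}, the empirical spectral law $\sigma_n$ of $H_n$
converges weakly in probability to a compactly supported law $\sigma$, whose Stieltjes
transform $\Gs(x)=\int\sigma(\dd t)/(x-t)$ solves $K(\Gs(x))=x$ for large $x$. It follows
that the right edge of $\sigma$ is $\smax=\inf K$, and that on $(\smax,\infty)$ the function
$\Gs$ is the inverse of the decreasing branch of $K$. This consequence is classical
\cite{SC}, and Appendix~\ref{app:edge} recalls its proof.

Below we state the result, compare our argument with earlier ones, and then give the proof.

{\bf Large deviations -}
For $x>\smax$, the set $\{\theta:K(\theta)\le x\}$ is an interval with left end $\Gs(x)$.
We call its right end $\Gb(x)$. This is the second solution of $K(\theta)=x$ whenever one
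exists. If $\dmax>0$, it is equal to $\tmax$ for $x\ge x_c$, where
\begin{equation*}
 x_c\equiv K(\tmax^-)=\dmax^2G_\rho(\dmax)+(\alpha^{-1}-1)\dmax
\end{equation*}
may be infinite and $G_\rho$ is the Stieltjes transform of $\rho$. If $\dmax\le0$, then
$K(\theta)\to0$ as $\theta\to\infty$, so $\smax\le0$, and $\Gb(x)$ is finite exactly when
$x<0$. The rate function of \cite{Maillard} is
\begin{equation}\label{eq:rate}
 I(x)\equiv\frac\beta2\int_{\smax}^x[\Gb(u)-\Gs(u)]\,\dd u
\end{equation}
for $x\ge\smax$. We set $I(x)=\infty$ for $x<\smax$.

\begin{theorem}\label{thm}
Assume {\rm(H)}, with $\beta\in\{1,2\}$. Then $\lambda_\mathrm{max}(H_n)$ satisfies a large
deviation principle with speed $n$ and good rate function $I$. In particular, for every
$x>\smax$,
\begin{equation}\label{eq:tail}
 \lim_{n\to\infty}\frac1n\ln\bbP[\lambda_\mathrm{max}(H_n)\ge x]=-I(x).
\end{equation}
\end{theorem}

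Changing $d_\mu$ into $-d_\mu$ gives the corresponding result for the smallest eigenvalue,
provided $\min_\mu d_\mu$ converges to the left edge of $\rho$.

In \cite{Maillard} the result is written $P_n(x)\simeq e^{-nI(x)}$, with $P_n$ the density
of $\lambda_\mathrm{max}(H_n)$. Theorem~\ref{thm} is the usual meaning of this notation, and
the one adopted in \cite{HM}. As a complement, Appendix~\ref{app:density} deduces the
pointwise statement $n^{-1}\ln P_n(x)\to-I(x)$ for every $x>\smax$ with $x\ne0$.

{\bf Discussion -}
The large deviation principle is due to \cite{Maillard,HM}, and our contribution is its
proof. Besides the Marchenko-Pastur theorem, we use three textbook facts \cite{AGZ,Ver}: the
Hoffman-Wielandt inequality, Gaussian concentration for Lipschitz functions, and the
existence, for each $L$, of a constant $C$ such that for large $n$
\begin{equation}\label{eq:norm}
 \bbP[\|\bZ\|>C\sqrt n]\le e^{-Ln}.
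\end{equation}

{\it Relation to previous work -}
Two ideas come from \cite{GH}: averaging over a random direction and over the matrix in
either order, and getting the lower bound from the upper bound through the uniqueness of a
maximizer. Our argument can be seen as a microcanonical version of that method. Our two
lemmas are also known in substance, and we prove both. Lemma~\ref{lem:chi} belongs to the
large deviation theory of Gaussian quadratic forms \cite{BGR,MNP}, and estimates of this
kind on the sphere underlie \cite{GM}. Lemma~\ref{lem:bulk} is the concentration argument of
\cite{GZ}. We rely on rotation invariance, so we do not recover the non-Gaussian cases of
\cite{HM}.

Spherical integrals have also been applied to sums, products and polynomials of random
matrices \cite{MePo,GHR}. Other approaches include a fixed point equation for the rate
function of the deformed GOE \cite{BG}, and Gaussian comparison inequalities, which give
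sharp upper bounds for the white Wishart ensemble and the GOE \cite{Stojnic}.

{\it The phase transition -}
Let $U(u)\equiv\int\ln(u-t)\,\sigma(\dd t)$ and $J\equiv2I/\beta$, so that $(U+J)'=\Gb$.
A spherical integral of parameter $\theta\ge\theta_c$ favors the positions $u$ of the
largest eigenvalue that maximize $\theta u-U(u)-J(u)$. Beyond $x_c$ the function $U+J$ is
affine, so no $\theta$ singles out a point there. In our proof the linear term $\theta u$
becomes $\ln(u-y)$, for a level $y$ that we choose. The logarithm is strictly concave, so
the maximizer is unique on both sides of $x_c$.

{\bf Derivation of the result -}
We write $\lambda_1,\dots,\lambda_n$ for the eigenvalues of $H_n$ and $\lambda$ for the
largest one. We put $\kappa\equiv\beta n/2$, so that $nI=\kappa J$. Let $b=\infty$ if
$\dmax>0$ and $b=0$ otherwise. On $(\smax,b)$ the function $\Gb$ is finite, continuous and
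nondecreasing, and $\Gs<\theta_c\le\Gb$.

{\it Outline of the method -}
Let $g_1,g_2,\dots$ be standard Gaussians, real or complex according to $\beta$, independent
of each other and of $\bZ$. Normalizing $(g_1,\dots,g_n)$ gives a uniform unit vector
$\bbe$. So the fraction of the sphere on which $\bbe^\dagger H_n\bbe\ge y$ is
\begin{equation*}
 Q\equiv\bbP_g\Big[\sum_{i=1}^n(\lambda_i-y)|g_i|^2\ge0\Big].
\end{equation*}
For each fixed $\bbe$, the vector $\bZ\bbe$ is standard Gaussian, so $\bbe^\dagger H_n\bbe$
has the law of the entry $(H_n)_{11}$. Therefore
\begin{equation}\label{eq:identity}
 \bbE\,Q=\bbP\Big[\frac1m\sum_{\mu=1}^m d_\mu|g_\mu|^2\ge y\Big].
\end{equation}
Both $Q$ and $\bbE\,Q$ are thus tails of weighted sums of squared Gaussians. We shall see
that, at exponential order, $Q$ depends only on $\lambda$. Knowing its mean for enough
levels $y$ will then determine the large deviations of $\lambda$.

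{\it Sums of squared Gaussians -}
The following estimate will be used twice.

\begin{lemma}\label{lem:chi}
Let $a_1,\dots,a_N$ be uniformly bounded reals whose empirical law tends to $\nu$ and whose
maximum tends to $a$, along a sequence $N\to\infty$. Put
$\ell(\eta)=-\int\ln(1-\eta t)\,\nu(\dd t)$. Let $\tau>0$ and $q\in\bbR$ satisfy one of the
following:
\begin{itemize}
\item[(i)] $\tau a<1$, $\nu\ne\delta_0$ and $q=\ell'(\tau)$;
\item[(ii)] $\tau a=1$ and $q\ge\ell'(\tau^-)$.
\end{itemize}
Then $X=N^{-1}\sum_ia_i|g_i|^2$ satisfies
\begin{equation*}
 \frac2{\beta N}\ln\bbP[X\ge q]\to\ell(\tau)-\tau q .
\end{equation*}
\end{lemma}

\noindent{\it Proof.}
Let $k=\beta N/2$. If $\eta>0$ and $\eta a<1$, then
\begin{equation*}
 \bbE\,e^{k\eta X}=\prod_i(1-\eta a_i)^{-\beta/2}=e^{k[\ell(\eta)+o(1)]}.
\end{equation*}
Markov's inequality and $\eta\uparrow\tau$ give the upper bound.

Under the law reweighted by $e^{k\eta X}$, the $g_i$ are independent Gaussians with bounded
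variances $(1-\eta a_i)^{-1}$, so $X\to\ell'(\eta)$ in probability. Undoing the weight on
the event $|X-\ell'(\eta)|\le\epsilon$ gives, for every $\epsilon>0$,
\begin{equation}\label{eq:cramer}
 \bbP[X\ge\ell'(\eta)-\epsilon]\ge e^{k[\ell(\eta)-\eta\ell'(\eta)-\eta\epsilon+o(1)]}.
\end{equation}
In case (i), $\ell'$ is strictly increasing. Take $\eta>\tau$ and $\epsilon=\ell'(\eta)-q$,
and let $\eta\downarrow\tau$.

In case (ii), take $\eta<\tau$ and let $a_1$ be the largest weight. The bound
\eqref{eq:cramer} still holds when the first term is removed from $X$. Independently, that
term exceeds $r=q-\ell'(\eta)+\epsilon>0$ with probability $e^{-k[\tau r+o(1)]}$. The two
events together imply $X\ge q$, and their exponents add up to
\begin{equation*}
 \ell(\eta)-\tau q+(\tau-\eta)\ell'(\eta)-(\tau+\eta)\epsilon .
\end{equation*}
Since $\ell'(0)\le\ell'(\eta)\le q$, it remains to let $\epsilon\downarrow0$ and
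$\eta\uparrow\tau$. \hfill$\square$

{\it The bulk does not move -}
Let $D$ be the bounded Lipschitz distance, which metrizes weak convergence.

\begin{lemma}\label{lem:bulk}
For every $L>0$ there are $M$ and $\epsilon_n\to0$ such that the event
$\Omega_n=\{\|H_n\|\le M,\ D(\sigma_n,\sigma)\le\epsilon_n\}$ satisfies
$\bbP[\Omega_n^c]\le2e^{-Ln}$ for large $n$.
\end{lemma}

\noindent{\it Proof.}
Take $C$ from eq.~\eqref{eq:norm}. On the set $\|\bZ\|\le C\sqrt n$, the norm of $H_n$ is
bounded by a constant $M$. For $\bZ,\bZ'$ in this set, the Hoffman-Wielandt inequality gives
\begin{equation*}
 D(\sigma_n,\sigma_n')\le\frac{\|H_n-H_n'\|_F}{\sqrt n}\le\frac{C'}n\|\bZ-\bZ'\|_F .
\end{equation*}
Extend $D(\sigma_n,\sigma)$ from this set to a $(C'/n)$-Lipschitz function of all $\bZ$. The
extension tends to $0$ in probability, so its median tends to $0$. By Gaussian
concentration, it exceeds its median by $n^{-1/4}$ with probability at most $e^{-cn^{3/2}}$,
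for some $c>0$. \hfill$\square$

{\it The mean of $Q$ -}
Fix $x\in(\smax,b)$, and choose
\begin{equation*}
 \theta\equiv\Gb(x),\qquad y\equiv x-1/\theta .
\end{equation*}
By definition of $\Gb$ we have $R(\theta)\le y$, with equality unless $\theta=\tmax$
(values at $\tmax$ are left limits). Also $\rho\ne\delta_0$, since otherwise $\smax=b=0$.
So Lemma~\ref{lem:chi} applies to eq.~\eqref{eq:identity}, with $\tau=\theta/\alpha$ and
$q=y$. It gives $\kappa^{-1}\ln\bbE\,Q\to\ln(x-y)-\phi_x(\theta)$, where
\begin{equation*}
 \phi_x(\omega)\equiv\omega x-1-\ln\omega
 +\alpha\int\ln\Big(1-\frac{\omega t}\alpha\Big)\rho(\dd t).
\end{equation*}
Note that $\phi_x'(\omega)=x-K(\omega)$. Hence $\phi_x(\Gs(x))=U(x)$, because both sides
have derivative $\Gs(x)$ in $x$ and equal $\ln x+o(1)$ as $x\to\infty$. It follows that
\begin{equation*}
 \phi_x(\theta)-U(x)=\int_{\Gs(x)}^{\Gb(x)}[x-K(\omega)]\,\dd\omega=J(x),
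\end{equation*}
since the last two expressions are both the area of the region
$\{(\omega,u):K(\omega)\le u\le x\}$. For $u\ge\smax$, define
\begin{equation*}
 w(u)\equiv(u-y)_+\,e^{-U(u)} .
\end{equation*}
This function is continuous up to $\smax$, because $U'=\Gs\le\theta$. We have shown that
\begin{equation}\label{eq:mean}
 (\bbE\,Q)^{1/\kappa}\to w(x)\,e^{-J(x)}>0 .
\end{equation}

{\it The value of $Q$ given the spectrum -}
We claim that for each fixed $u>\smax$, uniformly on $\Omega_n$,
\begin{subequations}\label{eq:cap}
\begin{align}
 \lambda\le u&\ \Longrightarrow\ Q^{1/\kappa}\le w(u)+o(1),\label{eq:cap_up}\\
 \lambda\ge u&\ \Longrightarrow\ Q^{1/\kappa}\ge w(u)-o(1).\label{eq:cap_low}
\end{align}
\end{subequations}
It suffices to check this along an arbitrary sequence of spectra allowed by $\Omega_n$. The
quantity $Q$ is nondecreasing in each eigenvalue. In the first case we raise the largest
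eigenvalue to $u$, and in the second we replace each $\lambda_i$ by $\min(\lambda_i,u)$.
Neither operation changes the limit $\sigma$. So we only need to show that
$Q^{1/\kappa}\to w(u)$ when $\lambda=u$.

If $u\le y$, the weights $\lambda_i-y$ are nonpositive and, for large $n$, not all zero, so
$Q=0=w(u)$. If $u>y$, we use Lemma~\ref{lem:chi}(ii) with $a_i=\lambda_i-y$,
$\tau=1/(u-y)$ and $q=0$. Here
\begin{align*}
 \ell(\tau)&=-\int\ln\frac{u-t}{u-y}\,\sigma(\dd t)=\ln w(u),\\
 \ell'(\tau)&=(u-y)\,[(u-y)\Gs(u)-1].
\end{align*}
The hypothesis $\ell'(\tau)\le0$ holds because
\begin{equation*}
 u-1/\Gs(u)=R(\Gs(u))\le R(\theta)\le y .
\end{equation*}
This proves eq.~\eqref{eq:cap}.

{\it The upper bound -}
Eq.~\eqref{eq:cap_low} at $u=x$ gives
\begin{equation*}
 \bbE\,Q\ge[w(x)-o(1)]^\kappa\;\bbP[\{\lambda\ge x\}\cap\Omega_n].
\end{equation*}
Comparing with eq.~\eqref{eq:mean}, and taking $L$ large in Lemma~\ref{lem:bulk}, we obtain
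\begin{equation}\label{eq:upper}
 \limsup_{n\to\infty}\bbP[\lambda\ge x]^{1/\kappa}\le e^{-J(x)} .
\end{equation}

This covers every $x>\smax$ if $\dmax>0$. If $\dmax\le0$, eq.~\eqref{eq:upper} also holds
for $x>0$, where $J=\infty$, by eq.~\eqref{eq:norm} and the inequality
$\lambda\le(\max_\mu d_\mu)_+\|\bZ\|^2/m$. There remains the point $x=0$ when $\dmax\le0$
and $\smax<0$. In this case $\omega K(\omega)$ is nonincreasing, so
$u\Gb(u)\le\theta_c\smax<0$ on $(\smax,0)$. Thus $\Gb$ is not integrable at $0$, and
$J(u)\to\infty$ as $u\uparrow0$. Eq.~\eqref{eq:upper} at $x=0$ follows by monotonicity. This
also shows that $e^{-J}$ is continuous on $[\smax,\infty)$ whenever $\smax<b$.

{\it The lower bound -}
We return to $x\in(\smax,b)$, and show that the mean of $Q$ comes from $\lambda\simeq x$.
The function $f\equiv we^{-J}$ is continuous on $[\smax,\infty)$, and it vanishes if
$u\le y$ or $u\ge b$. In between,
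\begin{equation*}
 (\ln f)'(u)=\frac1{u-y}-\Gb(u).
\end{equation*}
This derivative is strictly decreasing, and it vanishes at $u=x$ by our choice of $y$. So
$x$ is the only maximizer of $f$, whether or not $x<x_c$.

Fix $0<\delta<x-\smax$. In Lemma~\ref{lem:bulk}, choose $L$ with $e^{-2L/\beta}<f(x)$, and
enlarge $M$ so that $M>x+\delta$. Take a subdivision $\smax=u_0<\dots<u_p=M$ that contains
$x\pm\delta$. Split $\Omega_n$ into events $A_1,\dots,A_p$, on which $\lambda\le u_1$ for
$j=1$, and $u_{j-1}<\lambda\le u_j$ for $j\ge2$. By eqs.~\eqref{eq:cap_up} and
\eqref{eq:upper}, and since $J(u_0)=0$,
\begin{equation*}
 \limsup_{n\to\infty}\bbE[Q\,\mathbf 1_{A_j}]^{1/\kappa}\le w(u_j)\,e^{-J(u_{j-1})}.
\end{equation*}
For a fine enough subdivision, uniform continuity makes the right side smaller than $f(x)$
for every cell outside $(x-\delta,x+\delta]$. By eq.~\eqref{eq:mean}, these cells and
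$\Omega_n^c$ contribute a vanishing fraction of $\bbE\,Q$. Using eq.~\eqref{eq:cap_up} on
the remaining cells, we get for large $n$
\begin{equation*}
 \tfrac12\bbE\,Q\le[w(x+\delta)+o(1)]^\kappa\;\bbP[|\lambda-x|\le\delta].
\end{equation*}
Now $f(x)/w(x+\delta)\to e^{-J(x)}$ as $\delta\downarrow0$, and the probability is monotone
in $\delta$. Hence, for every $\delta>0$,
\begin{equation}\label{eq:lower}
 \liminf_{n\to\infty}\bbP[|\lambda-x|\le\delta]^{1/\kappa}\ge e^{-J(x)} .
\end{equation}

{\bf The left tail and the end of the proof -}
If $x<\smax$, then $\sigma$ charges $(x,\infty)$, so $\lambda>x$ on $\Omega_n$ for large
$n$. Thus $\bbP[\lambda\le x]$ decays faster than any exponential in $n$. Since $I$ is
nondecreasing on $[\smax,\infty)$, this and eq.~\eqref{eq:upper} give the large deviation
upper bound for all closed sets. As $I>0$ on $(\smax,\infty)$, they also give
$\lambda\to\smax$ in probability, which is the lower bound at $\smax$. Eq.~\eqref{eq:lower}
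is the lower bound at every other point where $I$ is finite. The level sets of $I$ are
compact, because $I$ is lower semicontinuous and the integrand of eq.~\eqref{eq:rate} is
positive and nondecreasing. Finally, eq.~\eqref{eq:tail} follows from the continuity of $I$
on $(\smax,b)$, and from eq.~\eqref{eq:upper} when $x\ge b$. This proves
Theorem~\ref{thm}. \hfill$\square$

{\bf Conclusion -}
For Gaussian matrices satisfying (H), the law of one diagonal entry and the limiting bulk
determine the large deviations of the largest eigenvalue. The threshold $x_c$ enters only
through the two cases of Lemma~\ref{lem:chi}. It is the point beyond which a single
coordinate of largest weight can supply the rest of the deviation of that entry at the
optimal cost.

\newpage
\setcounter{secnumdepth}{2}
\onecolumngrid
\appendix
\begin{center}
 \Large SUPPLEMENTARY MATERIAL
\end{center}

\section{The edge of the bulk}\label{app:edge}

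We recall why the Marchenko-Pastur equation determines $\smax$ and $\Gs$ as stated. The
Stieltjes transform of a compactly supported law cannot be continued analytically along the
real axis through the right edge of the support. Indeed, such a continuation would be real
near the edge, and the inversion formula would give no mass there.

Let $s_*=\inf K$. The inverse of $K|_{(0,\theta_c)}$ is analytic on $(s_*,\infty)$ and equals
$\Gs$ near infinity. Hence $\smax\le s_*$, and the two functions agree on $(s_*,\infty)$.
Suppose that $\smax<s_*$. Then $\theta_c=\Gs(s_*)$ is finite and $\Gs'(s_*)<0$, so
$K=\Gs^{-1}$ continues analytically through $\theta_c$ with a negative derivative. If
$\theta_c<\tmax$, this contradicts $K'(\theta_c)=0$. If $\theta_c=\tmax$, the identity
$R(\alpha/z)=z^2G_\rho(z)-z$ continues $G_\rho$ through $\dmax$, which is impossible. So
$\smax=s_*$.

\section{From probabilities to the density}\label{app:density}

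This appendix is not used in the proof of Theorem~\ref{thm}. Under (H), we show that the law
of $\lambda$ has a continuous density $P_n$ on $\bbR\setminus\{0\}$, and that
\begin{equation*}
 \lim_{n\to\infty}\frac1n\ln P_n(x)=-I(x)\qquad\text{for all }x>\smax,\ x\ne0 .
\end{equation*}

\subsection{Upper bound}

The variable $T=\|\bZ\|_F^2/(mn)$ has a Gamma law with mean $1$ and shape $\beta mn/2$. By
homogeneity $\lambda=T\xi$, where $\xi$ depends only on the direction of $\bZ$ and is
therefore independent of $T$. For $x\neq0$ this gives the continuous density
\begin{equation*}
 P_n(x)=\frac1{|x|}\,\bbE\big[h(x/\xi)\,\mathbf 1_{\{x\xi>0\}}\big],\qquad
 h(t)=c_n\,e^{-\frac{\beta mn}2(t-1-\ln t)},
\end{equation*}
with $c_n=O(n)$ by Stirling's formula. Fix $\delta>0$. Outside the event
$|\xi-x|\le\delta$, the integrand is at most $c_ne^{-c_\delta n^2}$ with $c_\delta>0$.
Since $T\to1$ in probability, independently of $\xi$, this event has probability at most
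$2\,\bbP[\lambda\ge x-2\delta]$ for large $n$. Eq.~\eqref{eq:tail} and $\delta\downarrow0$
now give $\limsup n^{-1}\ln P_n(x)\le-I(x)$.

\subsection{Moving the largest eigenvalue}

The nonzero eigenvalues of $H_n$ are almost surely simple. Indeed, with
$r=\min(n,\operatorname{rank}\Gamma)$, the discriminant of $z^{r-n}\det(z-H_n)$ is a
polynomial in the real coordinates of $\bZ$. It does not vanish when $\bZ$ is chosen to make
$H_n$ diagonal with $r$ distinct nonzero entries.

Consider the open set of $\bZ$ for which $\lambda$ is simple and has the sign of $x$, and
let $v$ be the top unit eigenvector. For $c>0$ with $c^2x\ge x$, define
\begin{equation*}
 S_c(\bZ)=\bZ A,\qquad A=1+(c-1)vv^\dagger .
\end{equation*}
This map replaces $\lambda$ by $c^2\lambda\ge\lambda$, and it preserves the eigenvectors and
the other eigenvalues. In particular it is injective. To compute its Jacobian, let
$\mathcal V$ be the real-linear map that sends a variation $\dot\bZ$ to the variation of the
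eigenvector, $\dot v=(\lambda-H_n)^{-1}(1-vv^\dagger)\dot H_nv\in v^\perp$. The differential
of $S_c$ is
\begin{equation*}
 \dot\bZ\mapsto(\dot\bZ+\mathcal B\mathcal V\dot\bZ)A,\qquad
 \mathcal B\dot v=(c-1)\,\bZ\,(c^{-1}\dot vv^\dagger+v\dot v^\dagger).
\end{equation*}
For $\dot\bZ=\mathcal B\dot v$ one finds $\dot H_nv=(c-1)(\lambda+c^{-1}H_n)\dot v$, so that
$1+\mathcal V\mathcal B=c^{-1}(\lambda-H_n)^{-1}(c^2\lambda-H_n)$ on $v^\perp$. Right
multiplication by $A$ has real determinant $c^{\beta m}$, and
$\det(1+\mathcal B\mathcal V)=\det(1+\mathcal V\mathcal B)$. The Jacobian is therefore
\begin{equation*}
 c^{\beta(m-n+1)}\prod_{i:\,\lambda_i<\lambda}
 \Big(\frac{c^2\lambda-\lambda_i}{\lambda-\lambda_i}\Big)^{\beta}\ \ge\ c^{\beta(m-n+1)} .
\end{equation*}
Moreover $\|S_c(\bZ)\|_F^2=\|\bZ\|_F^2+(c^2-1)\|\bZ v\|^2$. So if $|\ln c^2|\le\delta\le1$,
every event $E$ in the domain of $S_c$ on which $\|\bZ\|\le C\sqrt n$ satisfies
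\begin{equation}\label{eq:transport}
 \bbP[S_c(E)]\ge e^{-C'\delta n}\,\bbP[E],
\end{equation}
with $C'$ independent of $n$, $\delta$ and $c$.

\subsection{Lower bound}

We may assume $I(x)<\infty$. Take $C$ from eq.~\eqref{eq:norm} with $L=I(x)+1$, and put
$x_t=xe^{-t\operatorname{sgn}x}$. Cut $[x_\delta,x]$ into $k$ intervals at the points
$x_{j\delta/k}$. Each of them is carried onto $[x_{\delta/k},x]$ by multiplication by a
factor $c^2$ allowed in eq.~\eqref{eq:transport}. Summing over the intervals gives
\begin{equation*}
 k\,\bbP\big[x_{\delta/k}\le\lambda\le x\big]\ \ge\
 e^{-C'\delta n}\,\bbP\big[x_\delta\le\lambda\le x,\ \|\bZ\|\le C\sqrt n\big].
\end{equation*}
As $k\to\infty$ at fixed $n$, the left side tends to $\delta|x|P_n(x)$. By Theorem~\ref{thm}
and the choice of $C$, the probability on the right is at least $e^{-nI(x)-o(n)}$. Letting
$n\to\infty$ and then $\delta\downarrow0$ yields $\liminf n^{-1}\ln P_n(x)\ge-I(x)$.

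\end{document}
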